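# Doubts, Not Length, Determine the Power of Polynomial Chain of Thought in Compact Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain of thought is usually measured by its length. We show that for Transformers with compact positional encoding, the right measure is the number of *doubts*: steps at which the two most likely tokens are nearly tied. Our main theorem is an exact characterization. At logarithmic precision, polynomially long chains with $O(D)$ doubts decide the same languages as chains of $O(D)$ tokens written by arbitrary $\mathsf{TC}^0$ circuits. Hence $O(\log n)$ doubts give exactly $\mathsf{TC}^0$, and polynomially many give $\mathsf{P/poly}$. The proof rests on a compression phenomenon: up to any fixed error, a prompt of length $n$ affects all later predictions through only $O(\log n)$ bits. We also show that with longer chains, compact softmax Transformers are Turing complete, with doubts occurring only while the input is read. Finally, under every bounded relative positional encoding, an infinite chain either loops or has a positive upper density of doubts.

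## 1 Introduction

Large Language Models solve hard problems by writing intermediate tokens, known as a chain of thought (CoT). Theory explains this by treating each token as one step of computation, so that long chains can simulate arbitrary algorithms [2, 3, 4]. These simulations use attention that can single out one position in an arbitrarily long text. A fixed softmax Transformer with bounded positional encoding cannot do that. Pasten et al. [1] proved that such *compact* Transformers are continuous: changing a small fraction of the earlier tokens barely moves the prediction. They left open what these Transformers can compute with a chain of thought. This paper gives a quantitative answer.

### 1.1 Our contribution

Suppose that we ask a model to follow five cups through $n$ swaps and say whether they end in their original order. It can write down the arrangement after each swap. Every line is routine, so we might expect a good model to write every token with near certainty. Failing that, we might expect some more verbose method to work, with steps so small that each is obvious.

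We show that the first expectation is false for every compact Transformer, and that the second is false at polynomial length unless $\mathsf{NC}^1\subseteq\mathsf{TC}^0$. Fix any $\varepsilon>0$, and call a decoding step a **doubt** if its two largest probabilities differ by less than $\varepsilon$.

**Compression.** Prompts of length $n$ fall into polynomially many classes, and prompts in one class give almost the same prediction after *every* continuation (Theorem 1). So a chain with $D$ doubts is described by $O(D+\log n)$ bits, however long it is.

**Equivalence.** Our main result says that a polynomially long chain with $O(D)$ doubts is exactly as powerful as a chain with $O(D)$ tokens in total, each computed by an arbitrary $\mathsf{TC}^0$ circuit (Theorem 2). Confident tokens provide room for parallel computation, but blank filler tokens do that equally well.

**Universality.** The picture changes at exponential length. A one-layer compact softmax Transformer, with an explicit positional encoding, simulates any Turing machine with at most $n+1$ doubts (Theorem 3). Once the input is read, every token is chosen with margin $0.99$, even if the machine never halts.

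**Rigidity.** This simulation has to break translation invariance. For an arbitrary bounded relative encoding, even an uncomputable one, a chain with a small enough constant rate of doubts becomes periodic (Theorem 4).

**Implications.** Copying a string, adding two numbers and listing the arrangements of the cups each require $\Omega(n)$ doubts on some input. This is unconditional, and it holds for every $\varepsilon$ and every chain length. Even the one-bit answer about the cups cannot be obtained at polynomial length with $O(\log n)$ doubts, unless $\mathsf{NC}^1\subseteq\mathsf{TC}^0$. These results are a mathematical counterpart to the observation that a minority of high-entropy tokens steers the reasoning of trained models [14].

### 1.2 Related work

Merrill and Sabharwal [3] and Li et al. [4] relate the power of CoT to its length. Turing completeness with softmax is known with $\log n$-scaled attention [5], with models that grow with the running time [6], and with continuous thoughts [7]. Kraus et al. [9] place chains written by C-RASP programs inside $\mathsf{TC}^0$. Their bound restricts the generator, while ours counts the doubts of a general compact generator.

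The closest result on confidence is due to Qiao et al. [8]. They show that a fixed rotary Transformer with no doubts cannot simulate machines that are sensitive to a few input symbols. We determine what every positive number of doubts allows at polynomial length. We also show that, for general compact encodings, their obstacle concerns only the reading of the input.

Compression is related to the logarithmic communication bound of Huang et al. [10], which assumes periodic and local positional information, and to the mean-field memory bound of Meyer et al. [11]. Theorem 1 allows attention to depend arbitrarily on the pair of positions, so token counts no longer summarize the prompt. Periodicity is known for floating-point encoder–decoder Transformers without positional encoding [12], and looping is well documented in practice [13]. Theorem 4 covers exact arithmetic and all bounded relative encodings, and it tolerates a linear number of doubts.

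Several ingredients are borrowed. The covering argument for Theorem 1 is the perceptron argument of [18]. Theorem 2 uses the $\mathsf{TC}^0$ simulation of a forward pass [15], the idea of placing gates on filler tokens [16, 17], and parallel verification as in speculative decoding [19]. Theorem 3 passes a constant-size state along a clock, as bottleneck machines do [21]. Theorem 4 was inspired by Helson's theorem on finitely valued Fourier coefficients [22] and uses Furstenberg's correspondence principle [23].

### 1.3 Organization

Section 2 fixes the model, and Sections 3–6 state the four theorems. The proofs are in Appendix A.

## 2 Preliminaries

Unless stated otherwise, $\|\cdot\|$ is the $\ell_\infty$-norm. We write $[E]$ for the indicator of $E$, and $\alpha_{\le t}$ for $\alpha_1\ldots\alpha_t$.

**Transformers.** We use the model of [1]. A Transformer $T$ over a finite alphabet $\Sigma$ has an input embedding $e\colon\Sigma\times\mathbb N\to\mathbb R^d$, finitely many layers, and a continuous map $P$ from $\mathbb R^d$ to distributions on $\Sigma$. The first layer receives $x_j=e(\alpha_j,j)$. A layer has a positional encoding $p\colon\mathbb N^2\to\mathbb R^d$ and continuous functions $w>0$, $val$ and $F$. It outputs

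$$y_j=F\left(\frac{\sum_{i\le j}w(x_i,x_j,p(i,j))\,val(x_i)}{\sum_{i\le j}w(x_i,x_j,p(i,j))},\ x_j\right).$$

We set $T(\alpha_{\le t})=P(y_t)$, where $y_t$ comes from the last layer. Several heads can be evaluated in consecutive layers, so we use them freely.

We call $T$ *compact* if $e$ and all the $p$ are bounded. We call it *Lipschitz* if $w$, $val$, $F$ and $P$ are Lipschitz on bounded sets. These conditions allow rotary and sinusoidal encodings, the usual activations, and regularized layer norm.

Our constructions are *softmax Transformers*, a special Lipschitz case. Here $w$ is the exponential of a dot-product score plus a positional bias, $val$ is linear, $F$ is a ReLU network, and $P$ is the softmax of a linear map. The embedding is the sum of a token vector and a position vector.

**Fact 1** (continuity, [1, Theorem 1]). *For every compact $T$ and $\zeta>0$ there is $\delta>0$ such that $\|T(\alpha)-T(\beta)\|\le\zeta$ whenever $\alpha$ and $\beta$ have equal length, end in the same token, and differ in at most a $\delta$-fraction of positions.*

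**Chains and doubts.** A *chain* starts with a prompt $\alpha_{\le n}$. At step $t\ge n$, it appends a most likely token $\alpha_{t+1}$ under $T(\alpha_{\le t})$. It stops when it generates $\mathtt{acc}$ or $\mathtt{rej}$. Its length includes the prompt.

The *margin* of a distribution is the difference between its two largest probabilities. Step $t$ is an *$\varepsilon$-doubt* if $T(\alpha_{\le t})$ has margin below $\varepsilon$. If two distributions are $\zeta$-close, their margins differ by at most $2\zeta$. If in addition one margin exceeds $2\zeta$, they have the same unique top token.

**Circuits.** A threshold gate computes $[\sum_iW_iz_i\ge\theta]$, with $W_i\in\{-1,0,1\}$ and $\theta\in\mathbb Z$. A $\mathsf{TC}^0$ circuit consists of such gates and has constant depth and polynomial size. All circuit classes are non-uniform, since the model allows arbitrary positional encodings.

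## 3 Compression

Continuity identifies prompts within a small Hamming ball, which leaves exponentially many prompts that could behave differently. In fact, only polynomially many do.

**Theorem 1.** *For every compact $T$ and $\zeta>0$ there is $C$ with the following property. For every $n\ge1$, the set $\Sigma^n$ can be partitioned into at most $(n+1)^C$ classes so that any $u,u'$ in one class satisfy*

$$\|T(uz)-T(u'z)\|\le\zeta\qquad\text{for all }z\in\Sigma^*.$$

**Corollary 1.** *For every compact $T$ and $\varepsilon>0$ there is $C$ such that, for all $n\ge1$ and $k\ge0$, there is a list of at most $(n+1)^C|\Sigma|^k$ infinite sequences with the following property. Every word generated with at most $k$ $\varepsilon$-doubts from a prompt of length $n$ is a prefix of a sequence in the list.*

Suppose that a task has $V$ different answers on prompts of length $n$, and that the answer must be readable from the generated tokens. Then some prompt causes at least

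$$\frac{\log V-C\log(n+1)}{\log|\Sigma|}$$

doubts. When $V=2^{\Omega(n)}$, this is linear in $n$, and the leading term does not depend on $\varepsilon$.

## 4 Equivalence

Let $D(n)\ge1$ be polynomially bounded.

**Definition 1.** A language $L\subseteq\{0,1\}^*$ is in $\mathsf{Doubt}[D]$ if there are a compact Lipschitz Transformer and constants $\varepsilon,c>0$ such that, for every $x\in\{0,1\}^n$, the chain from the prompt $x\#$:

1. has length at most $(n+2)^c$, and ends in $\mathtt{acc}$ if $x\in L$ and in $\mathtt{rej}$ otherwise;
2. has margin at least $(n+2)^{-c}$ at every step;
3. has at most $cD(n)$ $\varepsilon$-doubts.

The second condition says that $O(\log n)$ bits of precision resolve each doubt.

**Definition 2.** A language $L$ is in $\mathsf{Step}[D]$ if for every $n$ there are $m=O(D(n))$ threshold circuits $C_{n,1},\ldots,C_{n,m}$, of depth $O(1)$ and size $n^{O(1)}$, such that the bits

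$$b_k=C_{n,k}(x,b_1,\ldots,b_{k-1}),\qquad k=1,\ldots,m,$$

satisfy $b_m=[x\in L]$ for all $x\in\{0,1\}^n$.

**Theorem 2.** *For every polynomially bounded $D\ge1$,*

$$\mathsf{Doubt}[D]=\mathsf{Step}[D].$$

*Moreover, every language in this class is decided as in Definition 1 by a softmax Transformer that writes only filler tokens, except at $O(D(n))$ steps.*

One $\mathsf{TC}^0$ circuit can try all values of $O(\log n)$ bits $b_k$ in parallel. At the other extreme, polynomially many steps can evaluate any polynomial-size circuit gate by gate. This gives the two ends of the scale.

**Corollary 2.** $\mathsf{Doubt}[1]=\mathsf{Doubt}[\log_2(n+2)]=\mathsf{TC}^0$, *and* $\bigcup_c\mathsf{Doubt}[(n+2)^c]=\mathsf{P/poly}$.

The five-cup problem is $\mathsf{NC}^1$-complete [20], which gives the claim in the introduction.

## 5 Universality

By continuity, a confident step is unaffected by any single earlier token in a long text. By compression, the text offers confident steps only logarithmic memory. Nevertheless, this memory can be read and rewritten with no doubts at all.

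**Theorem 3.** *For every Turing machine there is a compact softmax Transformer with one multi-head layer such that, for every $x\in\{0,1\}^n$, the chain from $x\#$ satisfies the following.*

1. *If the machine halts on $x$ after $\tau$ steps, the chain ends with the same verdict and has length $2^{O(n+\tau)}$. Otherwise the chain is infinite.*
2. *All but at most $n+1$ steps have margin at least $0.99$. The exceptions lie among the first $2^{O(n)}$ positions.*

*The positional encodings do not depend on the machine, take finitely many values, and are computable in time polynomial in the bit length of the positions.*

If we take the first $2^{O(n)}$ tokens as an encoded prompt, we get Turing completeness with no doubts. The construction also shows that the logarithmic number of bits in Theorem 1 is optimal (Remark 1).

## 6 Rigidity

A sequence is *almost periodic* if it is a uniform limit of trigonometric polynomials. We call a compact Transformer *stationary* if every $p(i,j)$ depends only on $j-i$, and every sequence $i\mapsto e(\sigma,i)$ is almost periodic. This includes sinusoidal embeddings, rotary encodings and arbitrary bounded tables of relative biases.

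**Theorem 4.** *For every stationary $T$ and $\varepsilon,\kappa>0$ there are $\eta,C>0$ and $q\ge1$ with the following property. Let $\alpha$ be a finite or infinite chain from a prompt of length $n$. Suppose that for every $t$, at most $\eta t$ of the steps up to $t$ are $\varepsilon$-doubts. Then $\alpha_i=\alpha_{i-q}$ at every position $i\ge Cn^{1+\kappa}$ of the chain.*

**Corollary 3.** *For stationary $T$, the $\varepsilon$-doubts of an infinite chain that is not eventually periodic have upper density at least $\eta$. A halting chain with $D$ $\varepsilon$-doubts has length $O((n+D)^{1+\kappa})$.*

Both statements follow by treating a longer prefix as the prompt. For the second, take length $n+\lceil D/\eta\rceil$ and note that a halting token is generated only once. In particular, with $n+1$ doubts a stationary Transformer halts in almost linear time or never, in contrast with Theorem 3.

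## 7 Conclusion – Counting Doubts

Chain of thought does take compact Transformers beyond the limits of continuity. At polynomial length, the gain is one step of a $\mathsf{TC}^0$ generator per doubt, up to constant factors. Fully confident computation is also possible, but it has logarithmic memory and needs an encoding that is not stationary.

**Limitations.** The results are asymptotic and concern greedy decoding. The constants depend on $T$ and $\varepsilon$ and may be very large; those in Theorem 4 come from a compactness argument. Theorem 2 is non-uniform and assumes Lipschitz components and inverse-polynomial margins. Our upper bounds cover rotary and sinusoidal encodings, but our constructions use specially designed ones. Sliding windows, unbounded biases and $\log n$-scaling are outside the model.

## References

[1] H. Pasten, F. Urrutia, H. Jimenez, C. B. Calderon, C. Rojas, A. Kozachinskiy. Continuity and isolation lead to doubts or dilemmas in large language models. arXiv:2505.10606.

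[2] J. Pérez, P. Barceló, J. Marinkovic. Attention is Turing-complete. JMLR, 2021.

[3] W. Merrill, A. Sabharwal. The expressive power of transformers with chain of thought. ICLR, 2024.

[4] Z. Li, H. Liu, D. Zhou, T. Ma. Chain of thought empowers transformers to solve inherently serial problems. ICLR, 2024.

[5] H. Jiang, M. Hahn, G. Zetzsche, A. W. Lin. Softmax transformers are Turing-complete. arXiv:2511.20038.

[6] M. Brösamle, S. Eckstein. The expressive power of low precision softmax transformers with (summarized) chain-of-thought. arXiv:2605.18079.

[7] P. Yin, X.-S. Gao. Turing equivalence and characterizing P with chain of continuous thought softmax transformers. arXiv:2612.05083.

[8] Y. Qiao, L. Yu, R. Qiu, X.-S. Gao. On the Turing completeness of transformers and agents. arXiv:2609.20335.

[9] O. Kraus, Y. Sarrof, Y. Yao, A. Koller, M. Hahn. Barriers to universal reasoning with transformers (and how to overcome them). arXiv:2604.25800.

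[10] X. Huang et al. A formal framework for understanding length generalization in transformers. arXiv:2410.02140.

[11] M. Meyer et al. Memory limitations of prompt tuning in transformers. Preprint, 2025.

[12] V. Ahvonen, D. Heiman, A. Kuusisto, M. Moreno, M. Selin. Encoder–decoder transformers: logical characterizations and periodicity. arXiv:2605.07705.

[13] C. Pipis et al. Wait, wait, wait... Why do reasoning models loop? arXiv:2512.12895.

[14] S. Wang et al. Beyond the 80/20 rule: high-entropy minority tokens drive effective reinforcement learning for LLM reasoning. 2025.

[15] W. Merrill, A. Sabharwal. The parallelism tradeoff: limitations of log-precision transformers. TACL, 2023.

[16] W. Merrill, A. Sabharwal. Exact expressive power of transformers with padding. 2025.

[17] C. London, V. Kanade. Pause tokens strictly increase the expressivity of constant-depth transformers. 2025.

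[18] T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.

[19] Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.

[20] D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. JCSS, 1989.

[21] J.-Y. Cai, M. Furst. PSPACE survives constant-width bottlenecks. IJFCS, 1991.

[22] H. Helson. Note on harmonic functions. Proc. AMS, 1953.

[23] H. Furstenberg. *Recurrence in Ergodic Theory and Combinatorial Number Theory.* Princeton, 1981.

[24] Y. Katznelson. *An Introduction to Harmonic Analysis.* 3rd ed., Cambridge, 2004.

## A Missing Proofs

### A.1 Proof of Theorem 1

Fix a cube $K$ containing all positional encodings and all vectors that enter or leave a layer, on any input. It exists by induction on layers, since attention forms convex combinations. A *moment* of a layer with inputs $x_1,x_2,\ldots$ is a quantity

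$$f(j)=\frac1j\sum_{i\le j}A(x_i)\,B(p(i,j)),$$

where $A$ and $B$ are polynomials bounded by $1$ in absolute value on $K$.

**Lemma 1.** *For each layer and $\gamma>0$ there are $\delta>0$ and finitely many moments with the following property. Take two positions, in possibly different texts. If the layer's inputs and these moments are $\delta$-close at the two positions, then its outputs there are $\gamma$-close.*

*Proof.* Put $\Gamma(x,x',\pi)=w(x,x',\pi)\cdot(val(x),1)$ and

$$(U,V)=\frac1j\sum_{i\le j}\Gamma(x_i,x_j,p(i,j)).$$

Then $y_j=F(U/V,x_j)$. The pair $(U,V)$ lies in the convex hull of $\Gamma(K^3)$, a compact set on which $V>0$. So $y_j$ is a uniformly continuous function of $(U,V,x_j)$. By Stone–Weierstrass, $\Gamma$ is a uniform limit of polynomials on $K^3$. Expanding such a polynomial into monomials shows that $(U,V)$ is, up to an arbitrarily small uniform error, a fixed polynomial in $x_j$ and finitely many moments. ∎

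We treat three ranges of $z$. For empty $z$, it suffices to record a rounding of $T(u)$ in the class of $u$, which costs a constant factor. Next, by Fact 1 there is an integer $R\ge2$ such that the required inequality holds for all $u,u'\in\Sigma^n$ once $|uz|>Rn$. It remains to handle positions in $(n,Rn]$.

For a moment $f$ and $j\in(n,Rn]$, let

$$f_u(j)=\frac1n\sum_{i\le n}A(x_i)\,B(p(i,j)).$$

By causality, this depends on $u$ and $j$ but not on $z$.

*Claim.* For each $\ell$ and $\gamma>0$ there are $\delta>0$ and a finite set $\mathcal F$ of moments, independent of $n$, with the following property. If $|f_u(j)-f_{u'}(j)|\le\delta$ for all $f\in\mathcal F$ and $j\in(n,Rn]$, then for every $z$, the vectors after $\ell$ layers on $uz$ and $u'z$ are $\gamma$-close at all positions in $(n,Rn]$.

For $\ell=0$ these vectors are equal. For the inductive step, apply Lemma 1 to layer $\ell$. Each of its moments splits as

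$$f(j)=\frac nj f_u(j)+\frac1j\sum_{n<i\le j}A(x_i)\,B(p(i,j)).$$

We control the first term by adding $f$ to $\mathcal F$ and decreasing $\delta$. Since $A$ is Lipschitz on $K$, the induction hypothesis with a small enough $\gamma$ controls both the second term and $x_j$. This proves the claim.

Apply the claim to the last layer, with $\gamma$ so small that $P$ maps $\gamma$-close points of $K$ to $\zeta$-close distributions. Fix $f\in\mathcal F$ and put $\rho=\delta/2$. Equip $\mathbb R^n$ with the inner product $\langle a,b\rangle=\frac1n\sum_i a_ib_i$ and its norm $\|\cdot\|_2$. Then $f_u(j)=\langle a,b_j\rangle$, where

$$a=(A(x_i))_{i\le n},\qquad b_j=(B(p(i,j)))_{i\le n}.$$

These vectors have norm at most $1$, and the $b_j$ do not depend on $u$.

Start from $v=0$. While some $j\in(n,Rn]$ has $|\langle a-v,b_j\rangle|>\rho$, take the least such $j$ and add $\pm\rho b_j$ to $v$, with the sign of that inner product. Each update decreases $\|a-v\|_2^2$ by more than $2\rho^2-\rho^2=\rho^2$. So there are at most $\rho^{-2}$ updates. The final $v$ is determined by the list of signed indices used, and hence has at most $(2Rn+1)^{\rho^{-2}}$ possible values.

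Two prompts with the same final $v$ satisfy $|f_u(j)-f_{u'}(j)|\le2\rho=\delta$ for all $j\in(n,Rn]$. Recording $v$ for each $f\in\mathcal F$ gives the partition. ∎

### A.2 Proof of Corollary 1

Apply Theorem 1 with $\zeta=\varepsilon/5$, and choose a representative $u_0$ of each class. For each $u_0$ and each word $\sigma\in\Sigma^k$, build an infinite sequence as follows. Suppose that its prefix $z$ is built. If $T(u_0z)$ has margin above $2\zeta$, append its top token. Otherwise append the next unused letter of $\sigma$, or a fixed token if none remains.

Let $u$ be in the class of $u_0$. In the first case, $T(uz)$ has the same unique top token. In the second, $T(uz)$ has margin at most $4\zeta<\varepsilon$. So a word generated from $u$ with at most $k$ doubts meets the second case at most $k$ times, and a suitable $\sigma$ reproduces it. ∎

### A.3 Proof of Theorem 2

#### A.3.1 From doubts to steps

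**Lemma 2.** *Let $T$ be compact and Lipschitz. On words of length at most $N$, its output can be approximated within $1/(3N)$ by threshold circuits of depth $O(1)$ and size $N^{O(1)}$.*

*Proof.* Round all intermediate quantities to a grid of mesh $1/(C'N)$. The maps $e(\cdot,j)$, $\Gamma(\cdot,\cdot,p(i,j))$, $(U,V,x)\mapsto F(U/V,x)$ and $P$ now have $O(\log N)$ input bits, as does division by $j$. Each is therefore a lookup table of polynomial size and constant depth. The sums over $i$ are iterated additions, which are in $\mathsf{TC}^0$. The maps are Lipschitz, $V$ is bounded away from zero, and averaging does not increase errors. So the total error is a constant times the mesh, and a large constant $C'$ suffices. ∎

Let $L\in\mathsf{Doubt}[D]$, with $c$ an integer. Put $N=(n+2)^c$ and $k=\lceil\log_2N\rceil$. A *segment* is a pair $(t,z)$ with $t+|z|\le N$, where $z$ is a possibly empty prefix of a sequence in the list of Corollary 1 for prompt length $t$ and $k$ doubts. There are at most $(N+1)^{C+2}|\Sigma|^k=N^{O(1)}$ segments. They do not depend on $x$, so we hard-wire them and give each a name of $O(\log N)$ bits.

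We describe the chain on $x\#$ by a sequence of names, producing one name per round. Given $x$ and the earlier names, a round does the following.

1. It reconstructs the prefix $u$ of the chain described so far. Each name specifies both the location and the content of its segment, so all names are decoded in parallel.
2. For every segment $(t,z)$ with $t=|u|$, it tests whether $uz$ is a prefix of the chain. To do so, it checks in parallel that each token of $z$ is the top token according to Lemma 2, and that no token follows a halting token.
3. It outputs the name of the longest segment that passes.

The test is exact. On true prefixes of the chain the margin is at least $1/N$, so Lemma 2 gives the correct top token. Thus a correct $z$ passes, and an incorrect $z$ fails at its first wrong token. A round is a $\mathsf{TC}^0$ computation, and it can output its name one bit at a time in $O(\log N)$ steps of Definition 2.

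By Corollary 1, applied to the prompt $u$, one candidate is the true continuation through the next $k$ doubts, or to the end if fewer remain. So $1+\lfloor cD(n)/k\rfloor$ rounds describe the whole chain, with empty segments after it halts. One more step reads off the verdict. The total number of steps is

$$O(\log N)\cdot\bigl(1+cD(n)/k\bigr)=O(D(n)+\log N).$$

For lengths with $D(n)\ge\log_2N$, this is $O(D(n))$. For the other lengths there are $O(\log N)$ bits $b_i$. A single circuit can then try all their values, find the consistent one and output its last bit. Hence $L\in\mathsf{Step}[D]$.

#### A.3.2 From steps to doubts

**Lemma 3.** *Let $|u(i,j)|\le1/2$ and $\sum_{i\le j}u(i,j)=0$ for all $j$. Then the difference of two softmax heads with bounded biases computes $\frac1j\sum_{i\le j}u(i,j)v_i$ from the values $v_i$.*

*Proof.* Use zero dot-product scores, and biases $\ln(1+u(i,j))$ and $0$. Both heads have denominator $j$. ∎

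Let $L\in\mathsf{Step}[D]$, with $m(n)$ circuits at length $n$. We use two filler tokens, $\mathtt{wait}$ and $\mathtt{fill}$.

**Layout.** For $\nu\ge2$ and $k\le\max_{n<\nu}m(n)$, define a circuit $E_{\nu,k}$. It receives the bits $[\alpha_i=1]$ and $[\alpha_i=\#]$ for $i\le\nu$, together with $b_1,\ldots,b_{k-1}$. It finds $n$ from the position of $\#$ and evaluates $C_{n,k}$. Its four outputs indicate one of the tokens $0,1,\mathtt{acc},\mathtt{rej}$: the bit $b_k$ if $k<m(n)$, and the verdict if $k=m(n)$.

Handling all $n<\nu$ in parallel gives size $\nu^{O(1)}$ and constant depth. We make all these circuits layered, with a common depth $\Lambda$. Choose an integer $a\ge2$ such that, for every $\nu\ge2$, their total number of gates plus two per circuit is at most $\nu^a-\nu$.

Put $\nu_0=2$ and $\nu_{r+1}=\nu_r^a$. In the block of positions $(\nu_r,\nu_{r+1}]$, lay out $E_{\nu_r,1},E_{\nu_r,2},\ldots$ in order. Each circuit takes one position per gate, level by level, then a *decision position*, then an *answer position*. Later circuits read $b_k$ as $[\alpha_i=1]$ at the $k$-th answer position $i$.

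**The intended chain.** If the current token is $\#$ or $\mathtt{wait}$, the next token is $\mathtt{fill}$ when the current position is some $\nu_r$, and $\mathtt{wait}$ otherwise. After any other token comes $\mathtt{fill}$, except at a decision position, where the next token is the output of the circuit.

So the chain runs the circuits of block $r$, for the least $r$ with $\nu_r\ge n+1$. It halts by position $\nu_{r+1}\le(n+2)^{a^2}$.

**Gates.** For $j$ in block $r$, put $s=1/(2\nu_{r+1}^2)$. Given weights $W(i,j)\in\{-1,0,1\}$ for $i<j$, set

$$u(i,j)=js\,W(i,j),\qquad u(j,j)=-\sum_{i<j}u(i,j).$$

Lemma 3 applies and computes $s\sum_{i<j}W(i,j)(v_i-v_j)$.

Layer $\ell$ computes a number $v^\ell_j$, intended to equal $s^\ell$ times the value of the gate if $j$ holds a level-$\ell$ gate, and $0$ otherwise. Consider such a gate, with threshold $\theta$, in the block being run. Use its wires as $W$, and $v^{\ell-1}$ as values. For $\ell=1$, use the two token indicators as values, with two pairs of heads, and add the results.

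The value at $j$ itself is zero: for $\ell>1$ because $j$ is not on level $\ell-1$, and for $\ell=1$ because $\alpha_j=\mathtt{fill}$. So attention returns $z=s^\ell S$, where the integer $S$ is the weighted sum entering the gate. The ReLU network computes

$$v_j^\ell=\mathrm{ReLU}\bigl(z-(\theta-1)s^\ell\bigr)-\mathrm{ReLU}\bigl(z-\theta s^\ell\bigr)=s^\ell\,[S\ge\theta].$$

The two offsets come from the position vector. They are bounded, since we may assume $|\theta|\le2\nu_{r+1}+1$. At positions not on level $\ell$, both offsets are $0$, which gives $v_j^\ell=0$. On any text, $0\le v^\ell_j\le s^\ell$.

**Output.** One more layer brings the four outputs of each circuit to its decision position, as numbers $A_o\in[0,s^{\Lambda+1}]$. Elsewhere $A_o=0$. Give each $o\in\{0,1,\mathtt{acc},\mathtt{rej}\}$ the logit $A_o$, and all other tokens the logit $0$. At a decision position holding $\mathtt{fill}$, add $1$ to these four logits. In every other case, add $1$ to the logit of the prescribed filler. These additions are Boolean functions of the token and of positional flags, so a ReLU network computes them.

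At the $m(n)$ decisions, the correct logit leads by $s^{\Lambda+1}$, which is inverse polynomial in $n$. At every other step it leads by at least $1/2$. All logits are bounded, so the same holds for margins up to a constant factor. Hence $L\in\mathsf{Doubt}[D]$. ∎

### A.4 Proof of Theorem 3

**The machine.** We use a finite control with a fixed number of binary stacks. A stack is a positive integer $s$. The empty stack is $1$, pushing the bit $\beta$ gives $2s+\beta$, and popping a nonempty stack gives $\lfloor s/2\rfloor$.

An ordinary step uses the state and the tops of the stacks to choose the next state and at most one operation per stack. A *reading* step leaves the stacks unchanged and chooses the next state according to the prompt token at position $s_1$.

Such a machine can read positions $1,\ldots,n+1$ once each and copy $x$ to a stack. This takes $O(n+1)$ steps, since incrementing a binary counter has constant amortized cost. It then simulates the Turing machine in $O(\tau)$ steps, with two stacks per tape. We simulate each step in one *epoch*.

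**Epochs.** Epoch $m\ge1$ consists of the positions in $[4^m,4^{m+1})$. With $M=2^m$, write them uniquely as

$$j=4^m+3Mb+Mr+k,\qquad 0\le b,k<M,\quad r\in\{0,1,2\}.$$

We call $b=b(j)$ the block, $r=r(j)$ the round and $k=k(j)$ the slot. Let $\chi(s,b)=(-1)^{\langle s,b\rangle}$, using the inner product of binary expansions. For $0\le s,s'<M$,

$$\sum_{b<M}\chi(s,b)\chi(s',b)=M\,[s=s'].\tag{1}$$

The position vector contains $r$, $[b=0]$, $[k=1]$, $k\bmod2$ and $\chi(k,b)$, all set to $0$ for $j<4$. It also has a flag saying that $j+1$ starts an epoch.

A *work token* has a state field, a field for the last symbol read, and for each stack $a$ a top field and a sign $y_a\in\{\pm1\}$. All other tokens have $y_a=0$. Epoch $m$ *stores* the values $s_a\in[1,2^m)$ if $y_a=\chi(s_a,b(i))$ at all its positions $i$ with $r(i)=2$.

**Equality tests.** Let $j$ lie in epoch $m+1$, let $k=k(j)$, and let $\varphi$ be one of $k$, $2k$, $2k+1$, $\lfloor k/2\rfloor$. If $1\le\varphi<2^m$, put $u(i,j)=\chi(\varphi,b(i))/2$ for all $i$ in epoch $m$ with $r(i)=2$. In every other case put $u(i,j)=0$.

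These numbers sum to zero, by (1) with $s'=0$. If epoch $m$ stores $s_a$, then Lemma 3 with values $y_a$ returns

$$z=\frac{4^m}{2j}\,[s_a=\varphi].$$

Since $j<4^{m+2}$, this is either $0$ or greater than $1/32$. So $\mathrm{ReLU}(32z)-\mathrm{ReLU}(32z-1)$ is exactly the bit $[s_a=\varphi]$.

**One step.** Suppose that epoch $m$ stores the current stacks, and that the first token of epoch $m+1$ holds the current state. At a position $j$ of epoch $m+1$, the next token is a copy of the current one, with the following changes.

1. If $b=r=0$ and $s_a=k$, the top field of stack $a$ is set to "empty" if $k=1$, and to $k\bmod2$ otherwise. If moreover $a=1$ and the state is a reading state, the symbol field is set to $\alpha_k$. Each $s_a$ occurs as a slot exactly once. So after this round the token determines the machine's move.
2. If $r=1$ and the new value $s_a'$ equals $k$, then $y_a$ is set to $\chi(k,b)$. The equality tests decide whether $s_a'=k$. For an unchanged stack this means $s_a=k$. For a pop it means $s_a\in\{2k,2k+1\}$. For a push of $\beta$ it means $s_a=\lfloor k/2\rfloor$ and $k\equiv\beta\pmod2$.
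3. At the last position of the epoch, the state is updated. If the machine halts, the verdict is emitted instead.

Since $s_a'<2^{m+1}$, rule 2 fires exactly once per block for each stack. The sign it writes persists through round 2. Hence epoch $m+1$ stores the new stacks.

To start, the Transformer writes $\mathtt{wait}$ after $\#$ until a new epoch begins. It spends that epoch in a special state for which $s_a'=1$ for all $a$. This condition is the flag $[k=1]$. Up to the end of that epoch, all equality tests return $0$.

**Margins.** Apart from the value $\alpha_k$ in rule 1, the next token is a function of the current token, the position vector and the test bits. These take finitely many values. So a ReLU network can give the prescribed token a large constant logit $\lambda$, and all others the logit $0$. When a symbol is to be read, it gives $\lambda$ to the three candidates that differ only in the symbol field.

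To break this tie, use Lemma 3 with $u(k(j),j)=1/2$ and $u(j,j)=-1/2$ when $k(j)\ge1$, and $u=0$ otherwise. Take the values $[\alpha_i=\sigma]$ for $\sigma\in\{0,1,\#\}$. Add the result for $\sigma$ to the logit of every work token with symbol field $\sigma$. When a symbol is read, the result is $[\alpha_k=\sigma]/(2j)$, so the correct candidate wins. The result is always at most $1/2$ in absolute value. Hence, for large $\lambda$, all other steps have margin at least $0.99$.

There are $n+1$ reads, all within the first $O(n+1)$ epochs. A halting computation takes $O(n+\tau)$ epochs, and each epoch multiplies the length by four. ∎

**Remark 1.** Take a machine that loads $x$ in a number of steps depending only on $n$, and then pops it. The top fields reveal $x$. So $2^n$ prefixes of a common length $2^{O(n)}$ have pairwise different continuations, all generated with margin $0.99$. They lie in different classes of Theorem 1 when $\zeta\le1/3$. Thus polynomially many classes are necessary.

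### A.5 Proof of Theorem 4

An integer $h\ge1$ is a *$\delta$-period* of a sequence if shifting by $h$ changes each term by at most $\delta$. Then $jh$ is a $j\delta$-period. Unless another sequence is named, we mean a common $\delta$-period of the sequences $e(\sigma,\cdot)$. We use three classical facts [23, 24].

- **Bohr.** Given finitely many almost periodic sequences, $\delta>0$ and $q\ge1$, there is $G$ such that any $G$ consecutive positive integers contain a common $\delta$-period divisible by $q$.
- **Wiener.** The sequence of Fourier coefficients of a finite complex measure on the circle is the sum of an almost periodic sequence and a sequence $(E_s)$ with $\frac1N\sum_{|s|\le N}|E_s|^2\to0$.
- **Recurrence.** For a homeomorphism of a compact metric space with an invariant probability measure, almost every point returns to each of its neighborhoods with positive frequency. This follows from Birkhoff's theorem.

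Call a position $t$ *confident* if it is a step of the chain and not an $\varepsilon$-doubt. If $t'$ is confident, $t$ is a step, and the predictions at $t$ and $t'$ are $\varepsilon/3$-close, then $\alpha_{t+1}=\alpha_{t'+1}$. Put

$$M_h(t)=|\{i\in(h,t]:\alpha_i\ne\alpha_{i-h}\}|.$$

We first find an approximate period, then show that confident stretches are exactly periodic, and finally count the doubts needed to leave such stretches.

**Lemma 4.** *There are $\delta\in(0,1)$ and a finite set $\mathcal F$ of moments such that $\|T(\alpha_{\le t})-T(\alpha_{\le t-h})\|\le\varepsilon/3$ whenever $h<t$ is a $\delta$-period, $\alpha_t=\alpha_{t-h}$, and one of the following holds:*

*(i) $|f(t)-f(t-h)|\le\delta$ for all $f\in\mathcal F$;*

*(ii) $h\le\delta t$ and $M_h(t)\le\delta t$.*

*Proof.* Case (i) follows by applying Lemma 1 from the last layer back to the first. It remains true when $\delta$ decreases. For (ii), it therefore suffices to show that $|f(t)-f(t-h)|\to0$ uniformly as $\delta\to0$, for each fixed moment $f$.

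For the inputs of a layer, put $\Delta=\frac1t\sum_{h<i\le t}\|x_i-x_{i-h}\|$. Since $p(i,j)=p(i-h,j-h)$, matching terms gives

$$|f(j)-f(j-h)|\le\frac{2h+\mathrm{Lip}(A)\,t\Delta}{j}\qquad(h<j\le t).\tag{2}$$

In the first layer, $\Delta=O(\delta)$. Suppose that $\Delta\to0$ in some layer, and fix $\gamma>0$. By (2), the differences of moments tend to $0$ uniformly for $j\ge\gamma t$. By Markov's inequality and Lemma 1, $\|y_j-y_{j-h}\|\le\gamma$ for all but $\gamma t+o(t)$ positions $j\le t$. Since $\gamma$ is arbitrary, $\Delta\to0$ in the next layer as well. Now use (2) with $j=t$ in each layer. ∎

Fix these $\delta$ and $\mathcal F$.

**Lemma 5.** *For every $\gamma>0$ there is $Q$ with the following property. If $N\ge Q$ and all but at most $N/Q$ of the positions $1,\ldots,N$ of a chain are confident, then $M_h(N)\le\gamma N$ for some $\gamma$-period $h\le Q$.*

*Proof.* Suppose that every $Q$ has a counterexample. In it, choose $t\in[1,N]$ uniformly. For $s\in\mathbb Z$ put $X_s=\alpha_{t+s}$ and $Y_s=(f(t+s))_{f\in\mathcal F}$, with fixed default values when $t+s\notin[1,N]$. As $Q\to\infty$, a subsequence of the laws of $(X,Y)$ converges weakly to a shift-invariant measure $\mu$ on the compact space $(\Sigma\times[-1,1]^{\mathcal F})^{\mathbb Z}$. We show that $X$ is $\mu$-almost surely eventually periodic.

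*Step 1.* Almost surely, for all $s$ and all $\delta$-periods $h$,

$$X_s=X_{s+h}\ \text{ and }\ \|Y_s-Y_{s+h}\|<\delta\quad\Longrightarrow\quad X_{s+1}=X_{s+h+1}.\tag{3}$$

Indeed, for fixed $s$ and $h$, the failure of (3) is an open event. By Lemma 4(i), its probability in the $Q$-th counterexample is at most $2/Q+O((|s|+h)/N)$. So it is $\mu$-null.

*Step 2.* Let $\mathcal B$ be the set of Fourier coefficient sequences of measures on the circle with total variation at most $1$. By weak-$*$ compactness, $\mathcal B$ is closed under pointwise limits. We claim that each coordinate of $Y$ lies in $\mathcal B$ almost surely.

By stationarity, a moment is a convolution $f(j)=\frac1j\sum_{i\le j}a_ic_{j-i}$ with $|a_i|,|c_k|\le1$. Consider

$$g(z)=\frac{z^{-t}}t\Bigl(\sum_{i=1}^ta_iz^i\Bigr)\Bigl(\sum_{k=0}^{t-1}c_kz^k\Bigr).$$

By Cauchy–Schwarz and Parseval, $g$ has $L^1$-norm at most $1$ on the circle. For $|s|<t$, its coefficient at $z^s$ differs from $f(t+s)$ by at most $3|s|/t$. Thus, in the product metric, the distance from each coordinate of $Y$ to $\mathcal B$ tends to $0$ in probability. This proves the claim.

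*Step 3.* By Wiener's fact, almost surely $Y=Z+E$, where $Z$ is almost periodic and $E$ has mean square zero. For each $R$, the shifts $k\ge1$ with $\|E_{k+s}\|<1/R$ for all $|s|\le R$ have density one. By recurrence, the shifts with $\|Y_{k+s}-Y_s\|<1/R$ for all $|s|\le R$ have positive density.

Choose $k_R$ in both sets. Then $Z_{k_R+s}\to Y_s$ for every $s$ as $R\to\infty$. Hence every $\delta'$-period of $Z$ is a $\delta'$-period of $Y$, for any $\delta'>0$.

*Step 4.* By Bohr's fact, $e$ and $Y$ have a common $\delta/(2|\Sigma|)$-period $h_0$. Two of $X_0,X_{h_0},\ldots,X_{|\Sigma|h_0}$ coincide. Their distance is a $\delta/2$-period of both $e$ and $Y$. By (3) and induction, $X$ is eventually periodic.

Now choose $q$ such that $X$ is eventually $q$-periodic with probability at least $1-\gamma/2$. Choose a $\gamma$-period $h$ divisible by $q$. By shift invariance,

$$\mu(X_0\ne X_{-h})=\lim_{s\to\infty}\mu(X_s\ne X_{s-h})\le\gamma/2.$$

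This event is clopen. So $M_h(N)\le\gamma N$ in some counterexample with $Q\ge h$, a contradiction. ∎

**Lemma 6.** *There is $J$ with the following property. Suppose that $u\ge J$, that at most $u/J$ positions in $[1,u]$ are not confident, and that all positions in $[u,v)$ are confident. Then for some $h\in[1,J]$ we have $\alpha_i=\alpha_{i-h}$ for all $i\in[u+J,v]$.*

*Proof.* Take $Q$ from Lemma 5 for $\gamma=\delta/(2|\Sigma|)$, and put $J=\lceil2|\Sigma|Q/\delta\rceil$. We may assume $v\ge u+J$. Let $h_0$ be given by Lemma 5 with $N=u$.

Two positions $s<s'$ among $u,u+h_0,\ldots,u+|\Sigma|h_0$ carry the same token. Then $h=s'-s$ is a $\delta$-period, $h\le\delta u$, and

$$M_h(s')\le|\Sigma|\,M_{h_0}(u)+|\Sigma|Q\le\delta u.$$

For $t=s',\ldots,v-1$ in turn, Lemma 4(ii) gives $\alpha_{t+1}=\alpha_{t+1-h}$. Hence $M_h$ does not grow, and the lemma applies again at $t+1$. ∎

**Runs and exits.** Put $q=J!$. Let $\mathcal H$ be the set of $\delta$-periods divisible by $q$, with gap $G$ from Bohr's fact. Put $W=J+q+G$. We take $\eta$ small in terms of these constants, $\delta$ and $\kappa$.

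Put $n_0=\lceil n/\eta\rceil+J$. For $t\ge n_0$, at most $2\eta t\le t/J$ of the positions up to $t$ are prompt positions or doubts.

Call $i>q$ a *break* if $\alpha_i\ne\alpha_{i-q}$. Call $i$ *calm* if $i\ge n_0+W$ and the $W$ positions before it are confident. By Lemma 6, if $i$ is calm then $[i-G,i]$ contains no break. For $t\ge n_1=(n_0+W)/\eta$, at most $3\eta Wt$ positions up to $t$ are not calm.

The breaks cut the remaining positions into intervals. In each interval that contains a calm position, the part from the first calm position onward is a *run*. The last position $t$ of a run is an *exit* if $t+1$ is a break.

Let $r_k$ be the number of exits in $(2^{k-1},2^k]$. Fix an integer $c$ with $2^{-c}\le\delta/8$, and put $S_k=r_k+r_{k-1}+\cdots+r_{k-c+1}$. Let $k_1$ be least with $2^{k_1}\ge n_1$.

**Each exit costs many doubts.** Take $k>k_1$ and a run $[a,t]$ with exit $t\in(2^{k-1},2^k]$. Put

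$$\ell=\frac{\delta2^k}{4S_k}.$$

Breaks are not calm, so $S_k\le4\eta W2^k$. Hence $\ell\ge G$ when $\eta$ is small.

Let $h\in\mathcal H$ with $h\le\ell$. If $i\le t$ and $\alpha_i\ne\alpha_{i-h}$, then $i\le\delta t/4$, or $i$ is not calm, or $i$ is among the first $h$ positions of a run meeting $(\delta t/4,t]$. Every such run ends in an exit in $(2^{k-c},2^k]$, so there are at most $S_k$ of them. For small $\eta$, we get $h\le\delta t$ and

$$M_h(t)\le\delta t/4+3\eta Wt+hS_k\le\delta t.$$

Suppose also that $t-h\ge a-G$. Since $[a-G,t]$ contains no break, we have $\alpha_{t-h}=\alpha_t$ and $\alpha_{t+1-h}=\alpha_{t+1-q}\ne\alpha_{t+1}$. By Lemma 4(ii), the position $t-h$ cannot be confident.

However, the $G$ positions just before $a$ are confident, and one of them has the form $t-h'$ with $h'\in\mathcal H$. Therefore $h'>\ell$. It follows that for every $h\in\mathcal H$ with $h\le\ell$, the position $t-h$ exceeds $a-G$, and so it is a doubt inside the run. The run thus contains at least $\lfloor\ell/G\rfloor\ge\ell/(2G)$ doubts.

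**Exits die out.** Runs are disjoint, and there are at most $\eta2^k$ doubts up to position $2^k$. So $r_k\ell/(2G)\le\eta2^k$, that is,

$$r_k\le\rho S_k\quad\text{for all }k>k_1,\qquad\text{where }\rho=8\eta G/\delta.$$

Put $\beta=2^{1/\kappa}$, and take $\eta$ so small that $\rho(1+\beta+\cdots+\beta^{c-1})\le1$. We claim that $r_k\le R_k=2^{k_1}\beta^{k_1-k}$ for all $k$. This is clear for $k\le k_1$. For $k>k_1$, induction gives

$$(1-\rho)r_k\le\rho(\beta+\cdots+\beta^{c-1})R_k\le(1-\rho)R_k.$$

Since $R_k<1$ for $k>(1+\kappa)k_1$, there is no exit beyond $N_0=2^{(1+\kappa)k_1}=O(n^{1+\kappa})$. If the chain is longer than $2N_0$, then $(N_0,2N_0]$ contains a calm position. Its run has no exit, so there is no break after $2N_0$. ∎
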